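\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,enumitem,hyperref}
\usepackage[text={17cm,23cm},centering]{geometry}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\crit}{crit}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\acc}{acc}
\DeclareMathOperator{\essacc}{ess\,acc}
\newcommand{\R}{\mathbb R}
\newcommand{\M}{\mathcal M}
\newcommand{\eps}{\varepsilon}
\renewcommand{\leq}{\leqslant}
\renewcommand{\geq}{\geqslant}

\title{All limiting measures of the subgradient method\\ for Lipschitz path-differentiable functions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine which sets of position--velocity measures arise as the set of limiting measures of a bounded subgradient sequence of a path-differentiable function on $\R^n$, $n\geq2$. The answer is the same for every vanishing, nonsummable sequence of step sizes.

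We deduce the optimal form of the perpendicularity of the oscillations. Over a distribution of positions with compact, nowhere dense support, the directions in which the method can oscillate are exactly those orthogonal to the Alberti--Marchese decomposability bundle. In particular, it can oscillate at almost every point if and only if the distribution is singular. We also construct a path-differentiable function satisfying a Kurdyka--\L ojasiewicz inequality, with a subgradient sequence that oscillates in all directions over a set of Hausdorff dimension $n$.
\end{abstract}

\section{Introduction}

Bolte, Pauwels and R\'ios-Zertuche \cite{BPR} described the long-term behavior of the subgradient method through measures that record both positions and velocities. They showed that the oscillations of the method cancel on average and are, in a suitable sense, perpendicular to the set on which they take place. R\'ios-Zertuche \cite{RZ} then showed that the dynamics can still be complicated. One of his examples has a whole circle of limiting measures, and the other accumulates on a planar set of dimension up to $\log4/\log3$. Here we find how far examples of this kind can go: we give four conditions that the set of limiting measures must satisfy, and we construct an example for every set that satisfies them.

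\medskip
We begin with the definitions. Throughout, $n\geq2$, and we fix an arbitrary sequence of step sizes, not necessarily monotone, such that
\[\eps_i>0,\qquad \eps_i\to0,\qquad t_N:=\sum_{0\leq i<N}\eps_i\to+\infty.\]
For a locally Lipschitz $f\colon\R^n\to\R$, the Clarke subdifferential $\partial^cf(x)$ is the convex hull of the limits of gradients of $f$ along sequences tending to $x$, and $\crit f=\{x:0\in\partial^cf(x)\}$. A \emph{subgradient sequence} satisfies $x_{i+1}=x_i-\eps_iv_i$ with $v_i\in\partial^cf(x_i)$.

\begin{defn}[Path-differentiability]
A locally Lipschitz function $f$ is \emph{path-differentiable} if, given any Lipschitz curve $\gamma\colon\R\to\R^n$, for almost every $t$ we have $(f\circ\gamma)'(t)=v\cdot\gamma'(t)$ for all $v\in\partial^cf(\gamma(t))$.
\end{defn}

\begin{defn}[Limiting measures]
Let $\{x_i\}_i$ be a bounded sequence whose \emph{velocities} $u_i=(x_{i+1}-x_i)/\eps_i$ are bounded. Its \emph{limiting measures} are the weak limit points of
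\[\mu_N=\frac1{t_N}\sum_{i<N}\eps_i\,\delta_{(x_i,u_i)}.\]
A measure is \emph{attainable} if it is a limiting measure of a bounded subgradient sequence of some path-differentiable function.
\end{defn}

Since $\eps_i\to0$, these are the same limits as those obtained from the interpolating curve in \cite[\S2.2]{RZ}. For a set $\M$ of measures, let $K(\M)$ be the closure of $\bigcup_{\mu\in\M}\supp\mu$, and let $\pi(x,u)=x$. When $\M$ is the set of limiting measures, $\pi(K(\M))$ is the \emph{essential accumulation set} $\essacc\{x_i\}_i$ of \cite{BPR,RZ}.

\begin{defn}[Balanced measures]
Let $\mu$ be a compactly supported probability measure on $\R^n\times\R^n$, with disintegration $\mu=\int\delta_x\otimes\mu_x\,d\pi_*\mu(x)$. It is \emph{balanced} if $\mu_x$ has mean zero for $\pi_*\mu$-almost every $x$. The linear span of $\supp\mu_x$ is its \emph{oscillation space} at $x$.
\end{defn}

\begin{defn}[Perpendicular sets]
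For $K\subset\R^n\times\R^n$, write $K_x=\{u:(x,u)\in K\}$. The set $K$ is \emph{perpendicular} if, given any Lipschitz curve $\gamma$, for almost every $t$ we have $u\cdot\gamma'(t)=0$ for all $u\in K_{\gamma(t)}$.
\end{defn}

Subsets and countable unions of perpendicular sets are perpendicular. In the language of \cite{BP}, a compact set is perpendicular when its union with $\R^n\times\{0\}$ is the graph of a conservative field for the zero function.

\paragraph{Summary of the results.}
We answer the following questions about bounded subgradient sequences of path-differentiable functions.
\begin{enumerate}[label=Q\arabic*.]
\item \emph{Which sets of limiting measures occur?}

Exactly the nonempty, compact, connected sets $\M$ of balanced measures for which $K(\M)$ is compact and perpendicular and has nowhere dense projection (Theorem \ref{thm:main}). Requiring the critical values of the objective to form a null set does not change the answer. It was shown in \cite[Q11]{RZ} that $\M$ can be infinite.

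\item \emph{To what, exactly, are the oscillations perpendicular?}

To the decomposability bundle $V(\sigma,\cdot)$ of the distribution $\sigma$ of the positions. If $\supp\sigma$ is compact and nowhere dense, every Borel field of subspaces orthogonal to this bundle occurs as the field of oscillation spaces (Theorem \ref{thm:bundle}).

\item \emph{Which distributions of positions can carry oscillations?}

A probability measure with compact, nowhere dense support can have nonzero oscillation spaces almost everywhere if and only if it is singular. Its product with the uniform distribution of unit velocities is attainable if and only if its support is purely $1$-unrectifiable (Corollary \ref{cor:singular}).

\item \emph{Is there a trade-off between the dimension of $\essacc\{x_i\}_i$ and that of the oscillations?}

No. For Whitney stratifiable functions there is one, because at a critical point all subgradients are normal to the stratum \cite{BDLS}. In Section \ref{sec:fractal} both dimensions equal $n$, although the objective satisfies a Kurdyka--\L ojasiewicz inequality and all its critical points are global minimizers. This takes \cite[Q10]{RZ} to the largest possible dimension.

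\item \emph{Do Whitney stratifiability and a \L ojasiewicz inequality restrict the topology of $\M$?}

No. Every nonempty, compact, connected metric space occurs up to homeomorphism (Proposition \ref{prop:sphere}). These assumptions also give no rate for the slowdown discussed in \cite[Q6]{RZ} (Proposition \ref{prop:rate}).
\end{enumerate}
As in \cite{RZ}, each objective is built around one sequence. It depends on the step sizes, and we make no claim about typical initial points.

\paragraph{Earlier work.}
Oscillation compensation has been extended to stochastic algorithms in \cite{BRZ,Sch}. For semialgebraic objectives and decreasing steps of order $1/i$, bounded sequences are now known to converge \cite{LS,CS}. Without path-differentiability they need not approach the critical set \cite{DD}. We know of no earlier converse to the results of \cite{BPR}.

The necessity of our four conditions follows quickly from \cite{BPR}; the contribution is their sufficiency and its consequences. Our construction borrows two ideas. We prescribe a continuum of limit measures by concatenating periodic orbits, as Sigmund \cite{Sig} did for systems with specification. We prescribe gradients by bump functions at the iterates, as in \cite{RZ}. Those bumps disturb the gradient in all directions, which is harmless in \cite{RZ} where the corrections are small. Ours have size one, so we nest many bumps to keep the gradient near a segment. Everywhere differentiable functions with large Clarke subdifferentials also appear in \cite{DDT}. Section \ref{sec:bundle} relies on theorems of Alberti and Marchese \cite{AM} and of De Philippis and Rindler \cite{DPR}.

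\paragraph{Notation.}
We write $\acc$ for the set of subsequential limits of a sequence, $B_r(x)$ for an open ball, $S^{n-1}$ for the unit sphere, and $x^1,\dots,x^n$ for the coordinates of $x$. We metrize weak convergence of probability measures by
\[d(\mu,\nu)=\sup\Big\{\int\varphi\,d(\mu-\nu):|\varphi|\leq1,\ \varphi\text{ is $1$-Lipschitz}\Big\}.\]
This metric is convex in each argument and bounded by $2$. Changing the pairs $(x_i,u_i)$ by amounts that tend to zero alters neither $\acc\{(x_i,u_i)\}_i$ nor the limiting measures.

\section{Examples with prescribed limiting measures}

\subsection{Statements and necessary conditions}

\begin{thm}\label{thm:main}
A set $\M$ of probability measures on $\R^n\times\R^n$ is the set of limiting measures of a bounded subgradient sequence of some path-differentiable function $f$ if and only if
\begin{enumerate}[label=M\arabic*.,ref=M\arabic*]
\item\label{M1} $\M$ is nonempty, compact and connected,
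\item\label{M2} every element of $\M$ is balanced,
\item\label{M3} $K(\M)$ is compact and perpendicular,
\item\label{M4} $\pi(K(\M))$ is nowhere dense.
\end{enumerate}
In that case $f$ can be chosen Lipschitz, differentiable everywhere, $C^\infty$ near each iterate, and such that $f(\crit f)$ has measure zero.
\end{thm}

In particular, a measure $\mu$ is attainable if and only if $\{\mu\}$ satisfies \ref{M2}--\ref{M4}, and it is then the only limiting measure of a suitable sequence.

We shall obtain $f$ by perturbing a given function while keeping its minimizers, its critical points and, up to a factor of two, the lower bound on its slope. Call $h\colon\R^n\to[0,+\infty)$ a \emph{model function} if it is $C^1$ with bounded gradient, it is $C^\infty$ outside $Z=h^{-1}(0)$, and $\crit h$ is nowhere dense. Note that $Z\subset\crit h$. Call $f$ a \emph{modification} of $h$ if it is Lipschitz, path-differentiable, differentiable everywhere, $C^\infty$ outside $Z$, and
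\begin{equation}\label{eq:mod}
\tfrac12h\leq f\leq2h,\qquad\|\nabla f\|\geq\tfrac12\|\nabla h\|,\qquad\crit f=\crit h,\qquad f=h\ \text{ on }\crit h.
\end{equation}

\begin{prop}\label{prop:realize}
Let $\M$ satisfy \ref{M1}--\ref{M3}, and put $K=K(\M)$. Let $h$ be a model function and $A$ a compact connected set with $\pi(K)\subset A\subset Z$. Then there are a modification $f$ of $h$ and points $x_i\notin Z$ such that
\begin{enumerate}[label=\roman*.,ref=(\roman*)]
\item $x_{i+1}=x_i-\eps_i\nabla f(x_i)$ for all $i$, and $\dist(x_i,A)\to0$,
\item the set of limiting measures of $\{x_i\}_i$ is $\M$,
\item\label{it:clarke} $-\partial^cf(x)\subset\conv(\{0\}\cup K_x)$ for all $x\in Z$.
\end{enumerate}
\end{prop}

For the necessity of the conditions we use the following result.

\begin{thm}[\cite{BPR}; see also {\cite[\S2.2]{RZ}}]\label{thm:BPR}
Let $f$ be path-differentiable, and let $\mu$ be a compactly supported probability measure such that $-u\in\partial^cf(x)$ for all $(x,u)\in\supp\mu$. If $\mu$ is closed, that is, if $\int\nabla\varphi(x)\cdot u\,d\mu=0$ for all $\varphi\in C^\infty(\R^n)$, then $\mu$ is balanced.
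\end{thm}

\begin{proof}[Proof of necessity in Theorem \ref{thm:main}]
The pairs $(x_i,u_i)$ lie in a compact subset of the graph of $-\partial^cf$, and hence so does $K=K(\M)$. The sequence $\{\mu_N\}_N$ lies in a compact metric space and satisfies $d(\mu_N,\mu_{N+1})\leq2\eps_N/t_{N+1}\to0$. This gives \ref{M1}.

For smooth $\varphi$, Taylor's formula gives
\[\sum_{i<N}\eps_i\nabla\varphi(x_i)\cdot u_i=\varphi(x_N)-\varphi(x_0)+O\Big(\sum_{i<N}\eps_i^2\Big)=o(t_N).\]
So each $\mu\in\M$ is closed, and Theorem \ref{thm:BPR} gives \ref{M2}.

Since $\partial^cf(x)$ is compact and convex, \ref{M2} shows that $\pi_*\mu$-almost every point is critical. As $\crit f$ is closed, $\pi(K)\subset\crit f$. For $u\in K_{\gamma(t)}$, both $-u$ and $0$ therefore belong to $\partial^cf(\gamma(t))$, and the chain rule gives \ref{M3}.

Suppose that $\pi(K)$ contains an open ball $B$. All points of $B$ are critical, so the chain rule along segments shows that $f$ is constant on $B$. The sequence enters $B$ and is constant from then on. Thus $\pi(K)$ is a single point, a contradiction. This proves \ref{M4}.
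\end{proof}

\subsection{Construction of the sequence}\label{sec:sequence}

Assume the hypotheses of Proposition \ref{prop:realize}, and let
\[\widehat K=\{(x,u):x\in A,\ u\in\conv(\{0\}\cup K_x)\}.\]
This set is perpendicular, and it is compact by Carath\'eodory's theorem.

\paragraph{Outline.}
We approximate each measure in $\M$ by a polygonal loop, concatenate the loops, and sample the resulting curve at the times $t_i$. The subdifferential of $f$ will be affected by all the iterates, including those that have negligible weight in $\mu_N$. For this reason every position--velocity pair has to stay close to $\widehat K$.

\paragraph{Loops.}
Fix $p\in A$. A \emph{$\delta$-loop} is a continuous curve $\zeta\colon[0,P]\to\R^n$ with finitely many affine pieces, equal to $p$ on the first and last piece, such that
\begin{equation}\label{eq:loop}
\dist\big((\zeta(t),u),\widehat K\big)\leq\delta
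\end{equation}
for every $t$ and every convex combination $u$ of the one-sided derivatives of $\zeta$ at $t$. Let $\mu_\zeta$ be the law of $(\zeta(t),\zeta'(t))$ for $t$ uniform in $[0,P]$.

\begin{lem}\label{lem:loop}
For $\mu\in\M$ and $\delta>0$ there is a $\delta$-loop $\zeta$ with $d(\mu_\zeta,\mu)\leq\delta$.
\end{lem}

\begin{proof}
Let $\mathcal F$ be the convex set of finitely supported, balanced probability measures on $K$. We first show that $\mu$ is in its closure. Let $\Psi\colon K\to\R^m$ be continuous. For almost every $x$, the vector $\int(u,\Psi(x,u))\,d\mu_x(u)$ is a finite convex combination of points of the compact set $\{(u,\Psi(x,u)):u\in K_x\}$, and its first component is zero. Thus $\int\Psi(x,u)\,d\mu_x(u)$ belongs to the convex set $\{\int\Psi\,d\nu:\nu\in\mathcal F\}$. Integrating in $x$, we find that $\int\Psi\,d\mu$ belongs to the closure of that set. Since $\Psi$ is arbitrary, $\mu\in\overline{\mathcal F}$.

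Choose accordingly
\[\nu=\sum_{j,k}\lambda_{jk}\,\delta_{(p_j,u_{jk})}\in\mathcal F,\qquad\sum_k\lambda_{jk}u_{jk}=0\ \text{ for each }j,\qquad d(\nu,\mu)<\delta/2.\]
The open $\delta/2$-neighborhood of $A$ is connected, so it contains a closed polygonal path that starts at $p$ and visits every $p_j$. Traverse this path at speed at most $\delta/2$, pausing at the start, at the end, and at each $p_j$.

For $\tau>0$, moving from $p_j$ with the velocities $u_{jk}$ in turn, for times $\tau\lambda_{jk}$, describes a closed polygon. Insert $q$ copies of this polygon in the middle of the pause at $p_j$. Along these copies, endpoints included, the position is within $O(\tau)$ of $p_j$, and the one-sided derivatives belong to the convex set $\widehat K_{p_j}$. Elsewhere \eqref{eq:loop} holds because $A\times\{0\}\subset\widehat K$. So we have a $\delta$-loop if $\tau$ is small. Moreover $d(\mu_\zeta,\nu)=O(\tau)+O(1/(q\tau))$. Take $\tau$ small and then $q$ large.
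\end{proof}

\paragraph{Concatenation.}
By \ref{M1}, for each $k$ there is a finite $1/k$-dense chain in $\M$, with any prescribed first element, whose consecutive elements are at distance at most $1/k$. Joining such chains gives a sequence $\{\nu_m\}_{m\geq1}\subset\M$ with
\[d(\nu_m,\nu_{m+1})\to0,\qquad\acc\{\nu_m\}_m=\M.\]
Let $\zeta_m$ be a $(1/m)$-loop, of duration $P_m$, with $d(\mu_{\zeta_m},\nu_m)\leq1/m$. Let $\ell_m>0$ be the least duration of a piece of any of $\zeta_1,\dots,\zeta_m$.

Set $T_0=0$. Choose $T_m$ inductively so that $T_m-T_{m-1}$ is a positive multiple of $P_m$, and so large that
\begin{equation}\label{eq:times}
\max(T_{m-1},P_{m+1})\leq\frac{T_m}m,\qquad\eps_i\leq\frac{\ell_{m+1}}{m+1}\quad\text{whenever }t_{i+1}\geq T_m.
\end{equation}
Let $\xi\colon[0,+\infty)\to\R^n$ repeat $\zeta_m$ during $[T_{m-1},T_m]$. By \eqref{eq:loop}, it is bounded and Lipschitz. Let $\mu^T$ be the law of $(\xi(t),\xi'(t))$ for $t$ uniform in $[0,T]$. If $T_m\leq T<T_{m+1}$, complete copies of $\zeta_m$ and $\zeta_{m+1}$ fill all of $[0,T]$ except a fraction at most $2/m$. Hence
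\begin{equation}\label{eq:track}
d(\mu^T,\nu_m)\leq\frac5m+d(\nu_m,\nu_{m+1}).
\end{equation}

\paragraph{Sampling.}
Put $y_i=\xi(t_i)$ and $w_i=(y_{i+1}-y_i)/\eps_i$. Suppose $T_m\leq t_{i+1}<T_{m+1}$ with $m\geq1$. By \eqref{eq:times}, the interval $(t_i,t_{i+1})$ contains at most one endpoint of a piece of $\xi$. So $w_i$ is a convex combination of the one-sided derivatives of $\xi$ at a single time in this interval, and \eqref{eq:loop} gives
\begin{equation}\label{eq:acc}
\acc\{(y_i,w_i)\}_i\subset\widehat K.
\end{equation}
If $(t_i,t_{i+1})$ does contain an endpoint, its length is at most $1/(m+1)$ times the duration of the piece that ends there. Different intervals correspond to different pieces, so the intervals of this kind with $i<N$ have total length $o(t_N)$. On every other interval, $\xi'=w_i$ and $\|\xi-y_i\|=O(\eps_i)$. Thus the measures $\mu_N$ of the sequence $\{y_i\}_i$ satisfy $d(\mu_N,\mu^{t_N})\to0$. For large $m$ the interval $[T_m,T_{m+1})$ contains some $t_N$. By \eqref{eq:track}, the set of limiting measures of $\{y_i\}_i$ is $\M$.

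\paragraph{A lower bound on the speed.}
To obtain \eqref{eq:mod}, we need the speed of the sequence to exceed $\|\nabla h\|$. Starting from $e_0=0$, define recursively
\[z_i=y_i+e_i,\qquad\eta_i=2\|\nabla h(z_i)\|+\frac1{t_{i+1}},\qquad e_{i+1}=e_i-c_i\eps_i\eta_i\hat e_i.\]
Here $\hat e_i$ is a unit vector with $e_i=\|e_i\|\hat e_i$, and $c_i\in\{1,2\}$ is chosen so that $\|w_i-c_i\eta_i\hat e_i\|\geq\eta_i/2$. Such a choice exists because the two candidate vectors are at distance $\eta_i$ from each other. The velocities of $\{z_i\}_i$ are $w_i-c_i\eta_i\hat e_i$, so
\begin{equation}\label{eq:speed}
\|z_{i+1}-z_i\|>\eps_i\|\nabla h(z_i)\|\quad\text{for all }i.
\end{equation}
We also have
\[\|e_{i+1}\|\leq\max\big(\|e_i\|-\eps_i\eta_i,\ 2\eps_i\eta_i\big).\]
Since $\nabla h$ is bounded, $\eps_i\eta_i\to0$, while $\sum_i\eps_i\eta_i\geq\sum_i\eps_i/t_{i+1}=+\infty$. For any $\delta>0$, therefore, $\|e_i\|$ eventually falls below $\delta$ and stays there. Hence $e_i\to0$. It follows that $\dist(z_i,A)\to0$, and then that $\eta_i\to0$. So positions and velocities have changed by amounts that tend to zero.

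\paragraph{General position.}
Each inequality \eqref{eq:speed} is strict, and each point appears in at most two of them. So there are radii $\rho_i>0$ such that all the inequalities persist when each $z_i$ is moved by less than $\rho_i$. We may assume $\rho_i+\rho_{i+1}\leq2^{-i}\eps_i$. Since $\crit h$ is nowhere dense, we can choose distinct points $x_i\in B_{\rho_i}(z_i)\setminus\crit h$. The sequence $\{x_i\}_i$ has $\M$ as its set of limiting measures, and by \eqref{eq:acc} its velocities satisfy
\begin{equation}\label{eq:final}
\acc\{(x_i,u_i)\}_i\subset\widehat K,\qquad\|u_i\|>\|\nabla h(x_i)\|>0.
\end{equation}

\subsection{Construction of the function}

\begin{prop}\label{prop:interp}
Let $h$ be a model function, and let $\{(x_i,v_i)\}_i$ be a bounded sequence such that the $x_i$ are distinct and $\|v_i\|\geq\|\nabla h(x_i)\|>0$. Assume that $\acc\{x_i\}_i\subset Z$ and that $L=\acc\{(x_i,v_i)\}_i$ is perpendicular. Then $h$ has a modification $f$ with
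\[\nabla f(x_i)=v_i\quad\text{for all }i,\qquad\partial^cf(x)\subset\conv(\{0\}\cup L_x)\quad\text{for all }x\in Z.\]
\end{prop}

The proof uses the following local statement.

\begin{lem}\label{lem:bump}
Let $\Omega\subset\R^n$ be open and connected, and let $v\in\Omega$. Let $F$ be $C^1$ on $B=B_r(x)$, with $\nabla F(B)\subset\Omega$. Then there is $g\in C_c^\infty(B)$, with $\sup|g|$ as small as desired, such that $\nabla(F+g)(B)\subset\Omega$ and $\nabla(F+g)(x)=v$.
\end{lem}

\begin{proof}
Let $\psi\in C_c^\infty(B_1(0))$ take values in $[0,1]$ and equal $1$ near the origin, and put $C=1+\sup\|\nabla\psi\|$. The function
\[g_{w,s}(y)=\psi\Big(\frac{y-x}s\Big)\,w\cdot(y-x)\]
satisfies $\nabla g_{w,s}(x)=w$, $\|\nabla g_{w,s}\|\leq C\|w\|$ and $|g_{w,s}|\leq s\|w\|$.

Join $\nabla F(x)$ to $v$ by a path in $\Omega$, and take $\delta>0$ such that the $\delta$-neighborhood of the path lies in $\Omega$. Choose points $b_0=\nabla F(x),b_1,\dots,b_k=v$ on the path with $\|b_{j+1}-b_j\|<\delta/(2C)$. Let $F_0=F$. Given $F_j$ with $\nabla F_j(x)=b_j$, choose $s_j<r$ so small that $\|\nabla F_j-b_j\|<\delta/2$ on $B_{s_j}(x)$, and put $F_{j+1}=F_j+g_{b_{j+1}-b_j,s_j}$. Then $\nabla F_{j+1}(x)=b_{j+1}$. The new gradient is within $\delta$ of $b_j$ on $B_{s_j}(x)$ and is unchanged elsewhere, so it takes values in $\Omega$. Take $g=F_k-F$. It is as small as desired if the $s_j$ are small.
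\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:interp}]
Let $X=\acc\{x_i\}_i$ and $a_i=\|\nabla h(x_i)\|$. Since $X\subset Z\subset\crit h$, we have $a_i\to0$ and $x_i\notin X$. Define
\[\Omega_i=\big\{w\in\R^n:\dist(w,[0,v_i])<2a_i,\ \|w\|>\tfrac34a_i\big\}.\]
This open set contains $\nabla h(x_i)$ and $v_i$. Each of its points can be joined within it, along a ray from the origin, to the sphere of radius $a_i$. That sphere lies in $\Omega_i$ and is connected because $n\geq2$. So $\Omega_i$ is connected.

Each $x_i$ is isolated in $X\cup\{x_j\}_j$. Choose open balls $B_i$ centered at $x_i$, with radii tending to zero, whose closures are pairwise disjoint and avoid $\crit h$. Take them so small that $\nabla h(B_i)\subset\Omega_i$ and $\|\nabla h\|\leq\frac32a_i$ on $B_i$. Lemma \ref{lem:bump} gives $g_i\in C_c^\infty(B_i)$ with
\[\nabla(h+g_i)(x_i)=v_i,\qquad\nabla(h+g_i)(B_i)\subset\Omega_i,\qquad|g_i|\leq\min\Big(\dist(B_i,X)^2,\ \tfrac12\inf_{B_i}h\Big).\]
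Let $f=h+\sum_ig_i$. The sum is locally finite outside $X$, so $f$ is $C^1$ outside $X$ and $C^\infty$ outside $Z$. Since $|f-h|\leq\dist(\cdot,X)^2$, the function $f$ is also differentiable at each point of $X$, with gradient zero. Thus
\begin{equation}\label{eq:grad}
\nabla f\in\Omega_i\ \text{ on }B_i,\qquad\nabla f=\nabla h\ \text{ outside }\textstyle\bigcup_iB_i.
\end{equation}
The gradient is bounded, so $f$ is Lipschitz. The inequalities in \eqref{eq:mod} follow from the choice of $B_i$ and $g_i$. On $\crit h$ we have $f=h$ and $\nabla f=0$. Outside $\crit h$, the function $f$ is smooth with nonzero gradient. This proves \eqref{eq:mod}.

Near a point of $Z\setminus X$ we have $f=h$, so $\partial^cf=\{0\}$ at that point. Now let $x\in X$, $y_k\to x$ and $\nabla f(y_k)\to w$. If infinitely many $y_k$ lie outside the balls, then $w=0$ by \eqref{eq:grad}. Otherwise $y_k\in B_{i_k}$ for large $k$, with $i_k\to+\infty$ and $x_{i_k}\to x$. Along a subsequence $v_{i_k}\to v\in L_x$, and $w\in[0,v]$ because $a_{i_k}\to0$. Hence $\partial^cf(x)\subset\conv(\{0\}\cup L_x)$.

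Finally, let $\gamma$ be a Lipschitz curve. Whenever $\gamma'(t)$ exists, $(f\circ\gamma)'(t)=\nabla f(\gamma(t))\cdot\gamma'(t)$. If $\gamma(t)\notin X$, the gradient is the only subgradient. For almost every $t$ with $\gamma(t)\in X$, this derivative is zero, and so is $v\cdot\gamma'(t)$ for every $v\in\partial^cf(\gamma(t))$, because $L$ is perpendicular. So $f$ is path-differentiable.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:realize}]
Apply Proposition \ref{prop:interp} to the sequence of Section \ref{sec:sequence}, with $v_i=-u_i$. Its hypotheses hold by \eqref{eq:final}, and $-L_x\subset\conv(\{0\}\cup K_x)$ for all $x$.
\end{proof}

\begin{proof}[Proof of sufficiency in Theorem \ref{thm:main}]
We have to find $A$ and $h$. Let $E=\pi(K(\M))$. Let $E_0$ consist of one point of $E$, and for $m\geq1$ let $E_m$ be a finite $2^{-m}$-dense subset of $E$. Join each point of $E_{m+1}$ by a segment to a nearest point of $E_m$. The union $S$ of these segments is connected, and its closure is the compact set $A=S\cup E$. By \ref{M4}, the assumption $n\geq2$ and Baire's theorem, $A$ is nowhere dense.

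Take a bounded $C^\infty$ function $h_0\geq0$ with bounded gradient and zero set $A$, and let $h_\tau(x)=h_0(x)\exp(\tau\sin x^1)$. On any given ball, $h_\tau$ is constant for at most one value of $\tau$. Considering a countable base of balls, we find $\tau$ such that $h=h_\tau$ is constant on no ball. Then $h$ is a model function, and Proposition \ref{prop:realize} applies. By \eqref{eq:mod}, $f(\crit f)=h(\crit h)$, and this set is null by Sard's theorem.
\end{proof}

\section{Directions of the oscillations}\label{sec:bundle}

Condition \ref{M3} involves all Lipschitz curves. We now express what it means almost everywhere with respect to a finite Borel measure $\sigma$ on $\R^n$.

Alberti and Marchese \cite{AM} associate to $\sigma$ a Borel field of linear subspaces $V(\sigma,x)\subset\R^n$, its \emph{decomposability bundle}. Consider the measurable families of $1$-rectifiable sets whose length measures integrate to a measure absolutely continuous with respect to $\sigma$. The bundle is the smallest field, up to $\sigma$-null sets, that contains almost all tangent lines of almost all members of each such family. We use the following facts. The first is immediate from the definition.
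\begin{enumerate}[label=B\arabic*.,ref=B\arabic*]
\item\label{B1} Let $T$ be a Borel field of subspaces such that every Lipschitz curve satisfies $\gamma'(t)\in T(\gamma(t))$ for almost every $t$. Then $V(\sigma,x)\subset T(x)$ for $\sigma$-almost every $x$.
\item\label{B2} Every Lipschitz function is differentiable along the subspace $V(\sigma,x)$ at $\sigma$-almost every $x$ \cite[Theorem 1.1(i)]{AM}.
\item\label{B3} There is a Lipschitz function $F\colon\R^n\to\R$ that, at $\sigma$-almost every $x$, has no derivative in any direction outside $V(\sigma,x)$ \cite[Theorem 1.1(ii)]{AM}.
\item\label{B4} If every Lipschitz function is differentiable $\sigma$-almost everywhere, then $\sigma$ is absolutely continuous with respect to Lebesgue measure \cite[Theorem 1.14]{DPR}.
\end{enumerate}

\begin{thm}\label{thm:bundle}
\leavevmode
\begin{enumerate}[label=\roman*.,ref=(\roman*)]
\item\label{it:field} Let $\sigma$ be a probability measure with compact, nowhere dense support, and let $W$ be a Borel field of subspaces. There is an attainable measure with projection $\sigma$ and oscillation space $W(x)$ at almost every $x$ if and only if $W(x)\perp V(\sigma,x)$ for $\sigma$-almost every $x$.
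\item\label{it:tv} A balanced measure $\mu$ is a limit in total variation of attainable measures if and only if $u\perp V(\pi_*\mu,x)$ for $\mu$-almost every $(x,u)$.
\end{enumerate}
\end{thm}

Both parts rest on the next lemma.

\begin{lem}\label{lem:bundle}
Let $\sigma$ be a probability measure on $\R^n$.
\begin{enumerate}[label=\alph*.,ref=(\alph*)]
\item\label{it:a} If $K$ is compact and perpendicular, then $K_x\perp V(\sigma,x)$ for $\sigma$-almost every $x$.
\item\label{it:b} For each $\delta>0$ there is a compact, nowhere dense set $E\subset\supp\sigma$, with $\sigma(E)>1-\delta$, such that $N(E)=\{(x,u):x\in E,\ u\perp V(\sigma,x)\}$ is closed and perpendicular.
\end{enumerate}
\end{lem}

\begin{proof}
For \ref{it:a}, apply \ref{B1} to $T(x)=K_x^\perp$, understood as $\R^n$ if $K_x$ is empty. This field is Borel, because $K$ has countably many Borel selections over $\pi(K)$ that are dense in each fiber.

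For \ref{it:b}, take $F$ as in \ref{B3}. By Lusin's theorem there is a compact set $E\subset\supp\sigma$ of measure greater than $1-\delta/2$ on which $V(\sigma,\cdot)$ is continuous, and at every point of which the conclusion of \ref{B3} holds. Small balls around a countable dense set of points that are not atoms form a dense open set of measure less than $\delta/2$. Removing it makes $E$ nowhere dense. The set $N(E)$ is closed by the continuity of $V(\sigma,\cdot)$.

Let $\gamma$ be a Lipschitz curve. At almost every $t$, both $\gamma$ and $F\circ\gamma$ are differentiable. At such a time,
\[F(\gamma(t)+s\gamma'(t))=F(\gamma(t+s))+o(s),\]
so $F$ has a derivative at $\gamma(t)$ in the direction $\gamma'(t)$. If $\gamma(t)\in E$, this forces $\gamma'(t)\in V(\sigma,\gamma(t))$. So $N(E)$ is perpendicular.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:bundle}]
Necessity in \ref{it:field} follows from \ref{M3} and Lemma \ref{lem:bundle}\ref{it:a}. For sufficiency, take sets $E_j$ from Lemma \ref{lem:bundle}\ref{it:b} with $\delta=2^{-j}$, $j\geq1$. For almost every $x$ there is a least index $j(x)$ with $x\in E_{j(x)}$. Let $\mu_x$ be the uniform measure on the sphere of radius $2^{-j(x)}$ in $W(x)$, or $\delta_0$ if $W(x)=\{0\}$. Then $\mu=\int\delta_x\otimes\mu_x\,d\sigma(x)$ is balanced and has the required oscillation spaces. It is carried by
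\[(\supp\sigma\times\{0\})\cup\bigcup_j\{(x,u)\in N(E_j):\|u\|\leq2^{-j}\},\]
which is compact and perpendicular. By Theorem \ref{thm:main}, $\mu$ is attainable.

For \ref{it:tv}, let $\sigma=\pi_*\mu$. If attainable measures $\nu_k$ tend to $\mu$ in total variation, then $\mu(\supp\nu_k)\to1$. Lemma \ref{lem:bundle}\ref{it:a}, applied to $\sigma$ and each set $\supp\nu_k$, gives the orthogonality. Conversely, assume the orthogonality, and take $E$ from Lemma \ref{lem:bundle}\ref{it:b}. The normalized restriction of $\mu$ to $E\times\R^n$ is balanced and has compact support contained in $N(E)$, so it is attainable. It tends to $\mu$ in total variation as $\delta\to0$.
\end{proof}

Passing to a limit in \ref{it:tv} cannot be avoided. Let $\sigma$ be purely atomic, with atoms whose accumulation set is a segment parallel to a unit vector $e$. Then $V(\sigma,x)=\{0\}$ almost everywhere, by \ref{B1}. But $\sigma\otimes\frac12(\delta_e+\delta_{-e})$ is not attainable, because its support fails to be perpendicular along the segment.

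A set is \emph{purely $1$-unrectifiable} if it meets the image of every Lipschitz curve in a set of zero length. Let $\omega$ be the uniform probability measure on $S^{n-1}$.

\begin{cor}\label{cor:singular}
Let $\sigma$ be a probability measure with compact, nowhere dense support.
\begin{enumerate}[label=\roman*.]
\item Some attainable measure with projection $\sigma$ has nonzero oscillation spaces almost everywhere if and only if $\sigma$ is singular with respect to Lebesgue measure.
\item The measure $\sigma\otimes\omega$ is attainable if and only if $\supp\sigma$ is purely $1$-unrectifiable.
\end{enumerate}
\end{cor}

\begin{proof}
By \ref{B2} and \ref{B4}, the restriction of $\sigma$ to $\{x:V(\sigma,x)=\R^n\}$ is absolutely continuous. By \ref{B3} and Rademacher's theorem, that set carries the absolutely continuous part of $\sigma$. Thus $V(\sigma,x)^\perp\neq\{0\}$ almost everywhere exactly when $\sigma$ is singular, and Theorem \ref{thm:bundle}\ref{it:field} gives the first statement.

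For a compact set $E$, the product $E\times S^{n-1}$ is perpendicular exactly when $\gamma'=0$ almost everywhere on $\gamma^{-1}(E)$ for every Lipschitz curve $\gamma$. By the area formula, this says that $E$ is purely $1$-unrectifiable. Theorem \ref{thm:main} gives the second statement.
\end{proof}

\section{Examples on the sphere}

As in \cite{RZ}, a function is \emph{Whitney $C^\infty$ stratifiable} if its graph has a $C^\infty$ stratification satisfying Whitney's condition A: at each point of a stratum, the limits of tangent spaces of the other strata contain the tangent space of that stratum.

Let $h\geq0$ be a radial $C^\infty$ function with bounded gradient, equal to $(1-\|x\|)^2$ for $\frac12\leq\|x\|\leq\frac32$, with zero set $S^{n-1}$ and $\crit h=S^{n-1}\cup\{0\}$. By \eqref{eq:mod}, every modification $f$ of $h$ satisfies the \L ojasiewicz inequality
\begin{equation}\label{eq:loj}
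\|\nabla f(x)\|^2\geq\tfrac12f(x),\qquad\tfrac12\leq\|x\|\leq\tfrac32.
\end{equation}
(This is weaker than the uniform lower bound on the gradient in the circle example of \cite{RZ}.) If in addition $\partial^cf(x)\subset\R x$ for all $x\in S^{n-1}$, then $f$ is Whitney $C^\infty$ stratifiable. Indeed, split its graph into the parts over the sphere, its inside and its outside. A limit at $(x,0)$ of tangent spaces of either of the last two parts is the orthogonal complement of $(v,-1)$ for some $v\in\partial^cf(x)$. It therefore contains $T_xS^{n-1}\times\{0\}$.

\begin{prop}\label{prop:sphere}
Let $\mathcal S$ be a nonempty, compact, connected set of probability measures on $S^{n-1}$. There is a Lipschitz, path-differentiable, Whitney $C^\infty$ stratifiable function satisfying \eqref{eq:loj}, with a bounded subgradient sequence whose limiting measures are exactly
\[\int\frac{\delta_{(x,x)}+\delta_{(x,-x)}}2\,d\sigma(x),\qquad\sigma\in\mathcal S.\]
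Every nonempty, compact, connected metric space is homeomorphic to such a set of limiting measures.
\end{prop}

\begin{proof}
These measures are balanced, and they depend continuously and injectively on $\sigma$. They are carried by $\{(x,\pm x):x\in S^{n-1}\}$. This set is perpendicular because $(\|\gamma\|^2)'=0$ almost everywhere on $\{\|\gamma\|=1\}$. Apply Proposition \ref{prop:realize} with $A=S^{n-1}$. Its item \ref{it:clarke} gives the stratifiability.

Every compact metric space embeds in the Hilbert cube. Given pairwise distinct points $p_j,q_j\in S^{n-1}$, the cube embeds in the probability measures on the sphere through $(s_j)_j\mapsto\sum_{j\geq1}2^{-j}\big(s_j\delta_{p_j}+(1-s_j)\delta_{q_j}\big)$.
\end{proof}

The speed at which the iterates travel around the circle can also be prescribed, and may decay as slowly as we wish.

\begin{prop}\label{prop:rate}
Let $n=2$, and let $\lambda_i\to0$ with $0<\eps_i\lambda_i\leq1$. There is a $C^1$, Whitney $C^\infty$ stratifiable function satisfying \eqref{eq:loj}, with a subgradient sequence such that $\|x_i\|\to1$ and the polar angles satisfy $\vartheta_{i+1}-\vartheta_i=\eps_i\lambda_i$.
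\end{prop}

\begin{proof}
Let $\vartheta_i=\sum_{j<i}\eps_j\lambda_j$, $p_i=(\cos\vartheta_i,\sin\vartheta_i)$ and $x_i=(1+r_i)p_i$. Here the numbers $r_i\in(0,\frac12)$ are strictly decreasing, with $r_i\leq2^{-i}\eps_i$ and $2r_i\leq\|p_{i+1}-p_i\|/\eps_i$. The vectors $v_i=(x_i-x_{i+1})/\eps_i$ satisfy
\[\|\nabla h(x_i)\|=2r_i\leq\|v_i\|\leq2\lambda_i+2^{-i}\to0.\]
Proposition \ref{prop:interp} applies with $L\subset S^1\times\{0\}$. It gives a modification $f$ with $\partial^cf=\{0\}$ on the circle, so $f$ is $C^1$ and stratifiable.
\end{proof}

\section{Example on a set of full dimension}\label{sec:fractal}

Let $f\geq0$ be smooth where it is positive. We say that it satisfies a \emph{global Kurdyka--\L ojasiewicz inequality} if there is a concave homeomorphism $\varphi$ of $[0,+\infty)$, smooth on $(0,+\infty)$, such that
\begin{equation}\label{eq:KL}
\varphi'(f(x))\,\|\nabla f(x)\|\geq1\quad\text{whenever }f(x)>0.
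\end{equation}

\begin{thm}\label{thm:fractal}
There are a compact set $E\subset\R^n$, a Lipschitz path-differentiable function $f\geq0$, and a bounded subgradient sequence $\{x_i\}_i$ of $f$ such that
\begin{enumerate}[label=C\arabic*.,ref=C\arabic*]
\item $f$ is differentiable everywhere and $C^\infty$ near each iterate,
\item $\crit f=f^{-1}(0)$, and $f$ satisfies a global Kurdyka--\L ojasiewicz inequality,
\item $\essacc\{x_i\}_i=E$, and $E$ has Hausdorff dimension $n$,
\item the limiting measures are all the balanced probability measures on $E\times\overline{B_1(0)}$. In particular, they include $\sigma\otimes\omega$ for every probability measure $\sigma$ on $E$.
\end{enumerate}
\end{thm}

\paragraph{The set $E$.}
Let $E$ consist of the points with coordinates $x^a=\sum_{k\geq1}b^a_k2^{-k}$, where the digits $b^a_k\in\{0,1\}$ are subject to
\[b^a_{j^2}=0\quad(1\leq a\leq n),\qquad b^1_{j^2+1}=b^n_j,\qquad\text{for all }j\geq1.\]
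This set is compact. Each coordinate has infinitely many zero digits, so a point of $E$ determines its digits.

Choose the unconstrained digits independently and uniformly. At most $(n+1)\sqrt k$ of the digits in the first $k$ positions are constrained. So the resulting measure on $E$ gives each half-open dyadic cube of side $2^{-k}$ a mass of at most $2^{-nk+(n+1)\sqrt k}$. By the mass distribution principle, $E$ has dimension $n$.

Because of the zero digits, the projection of $E$ on each coordinate axis is Lebesgue null. A Lipschitz function of one variable has derivative zero almost everywhere on the preimage of a null set. Hence $\gamma'=0$ almost everywhere on $\gamma^{-1}(E)$ for every Lipschitz curve $\gamma$, and $E\times\R^n$ is perpendicular. This argument by projections is also used in \cite[Appendix A]{RZ}.

Finally, on $E$ the coordinate $x^1$ determines $x^n$. Thus $E$ is the graph of a continuous function on a compact subset of $\R^{n-1}$. By Tietze's theorem, $E$ lies in the graph of a continuous, compactly supported function $w\colon\R^{n-1}\to\R$.

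\paragraph{The model function.}
The next lemma requires no regularity of $w$ beyond continuity. It is proved in Appendix \ref{sec:app}.

\begin{lem}\label{lem:graph}
Let $Z$ be the graph of a continuous, compactly supported function $w\colon\R^{n-1}\to\R$. There is a model function $h$ with $h^{-1}(0)=\crit h=Z$ that satisfies a global Kurdyka--\L ojasiewicz inequality.
\end{lem}

\begin{proof}[Proof of Theorem \ref{thm:fractal}]
Let $\M$ be the set of balanced probability measures on $E\times\overline{B_1(0)}$. A measure is balanced exactly when $\int Q(x)u\,d\mu=0$ for all continuous $Q$, so $\M$ is compact and convex. Also $K(\M)=E\times\overline{B_1(0)}$, which is perpendicular. Apply Proposition \ref{prop:realize} with $h$ from Lemma \ref{lem:graph}, and with $A$ the graph of $w$ over a large closed ball.

It remains to check \eqref{eq:KL}. Suppose that $h$ satisfies it with $\varphi_0$, and put $\varphi(r)=4\varphi_0(r/2)$. By concavity and \eqref{eq:mod},
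\[\varphi'(f)\|\nabla f\|=2\varphi_0'(f/2)\|\nabla f\|\geq\varphi_0'(h)\|\nabla h\|\geq1\]
outside $Z$.
\end{proof}

The same proof shows that, in Theorem \ref{thm:main}, the function can be required to satisfy \eqref{eq:KL} whenever $\pi(K(\M))$ lies in the graph of a continuous function on $\R^{n-1}$.

\appendix
\section{Proof of Lemma \ref{lem:graph}}\label{sec:app}

We foliate the complement of $Z$ by smooth graphs. Let $\chi\colon\R\to[0,1]$ be smooth, equal to $1$ on $[-\frac12,\frac12]$ and to $0$ outside $(-1,1)$. Put $c=1/(4\sup|\chi'|)$. Choose $w_j\in C_c^\infty(\R^{n-1})$ with $\sup|w_j-w|\leq c2^{-j}$ for $j\geq0$, and define
\[G(y,s)=s+w_0(y)+\sum_{j\geq0}\chi(2^js)\big(w_{j+1}(y)-w_j(y)\big).\]
The series converges uniformly, so $G$ is continuous, and $G(y,0)=w(y)$. For $s\neq0$ the sum is locally finite, so $G$ is smooth there. For each such $s$, at most one of the numbers $\chi'(2^js)$ is nonzero. Hence $\frac12\leq\partial_sG\leq\frac32$.

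The equation $x^n=G((x^1,\dots,x^{n-1}),s(x))$ therefore defines a continuous function $s\colon\R^n\to\R$ with zero set $Z$. Outside $Z$ it is smooth, with
\[\nabla s=\frac{(-\nabla_yG,1)}{\partial_sG},\qquad\|\nabla s\|\geq\frac23.\]
Only finitely many $w_j$ contribute where $|s|\geq r>0$. So $\Lambda(r)=\sup\{\|\nabla s(x)\|:|s(x)|\geq r\}$ is finite and nonincreasing in $r$, and $\beta(r)=\min(r,1)/\Lambda(r)$ is positive and nondecreasing.

Take a smooth probability density $\kappa$ supported in $(\frac12,1)$, and define $\Phi$ by
\[\Phi(0)=0,\qquad\Phi'(r)=\int\beta(r\tau)\kappa(\tau)\,d\tau=\frac1r\int\beta(\tau)\kappa(\tau/r)\,d\tau.\]
On $(0,+\infty)$, the function $\Phi'$ is smooth, positive, nondecreasing and at most $\beta$. In particular $\Phi$ is a convex homeomorphism of $[0,+\infty)$.

Let $h=\Phi(|s|)$. It is continuous and vanishes exactly on $Z$. Outside $Z$ it is smooth, and
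\[0<\|\nabla h\|\leq\min(|s|,1).\]
For $z\in Z$ and $x\notin Z$, integrate this bound along the segment from $x$ toward $z$, up to its first point in $Z$. This gives $h(x)=o(\|x-z\|)$ as $x\to z$. So $h$ is $C^1$, its gradient is bounded, and $\crit h=Z$, which is nowhere dense. Finally, $\varphi=\frac32\Phi^{-1}$ is concave and satisfies $\varphi'(h)\|\nabla h\|=\frac32\|\nabla s\|\geq1$ outside $Z$.\qed

\end{document}
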